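# A SHORT PROOF OF THE LARGE-UPDATE ITERATION BOUND FOR A CLASS OF KERNEL FUNCTIONS

Claude

*Autonomous unpublished manuscript*

Amini and Peyghami obtained the iteration bound $\mathcal O\big(q\sqrt n(\log n)^{1+1/q}\log(n/\varepsilon)\big)$ for a primal-dual method for linear programming whose kernel function has an exponential barrier of degree $q\ge1$. The method starts on the central path and uses a default step size, a fixed barrier update parameter and a threshold $1\le\tau=\mathcal O(n)$. We give a short, self-contained proof of this bound, for the same method and with explicit constants. A damped step is treated as a gradient step on the proximity function followed by a small correction, and each part is estimated in one line. Exponential convexity and the usual worst-case analysis of the step size are not needed.

## 1. INTRODUCTION

Polynomial interior point methods for linear optimisation go back to Karmarkar [6]. We consider the pair of problems

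$$(P)\quad \min\{c^Tx: Ax=b,\ x\ge0\},\qquad (D)\quad \max\{b^Ty: A^Ty+s=c,\ s\ge0\},$$

where $A\in\mathbb R^{m\times n}$ has full row rank. As in [2], we assume that a feasible triple $(e,y^0,e)$ is given, where $e$ is the all-one vector. This can be arranged by a standard embedding [10]. Products, quotients and square roots of vectors are taken coordinatewise, $\|\cdot\|$ is the Euclidean norm, and logarithms are natural.

The *central path* consists of the strictly feasible triples with $xs=\mu e$, $\mu>0$. A path-following method alternately multiplies $\mu$ by $1-\theta$ and takes damped steps back towards the path. It is a *large-update* method if $\theta\in(0,1)$ does not depend on $n$. For such methods the classical Newton direction gives the iteration bound $\mathcal O(n\log(n/\varepsilon))$ [10]. Peng, Roos and Terlaky [9] reduced this to $\mathcal O(\sqrt n\log n\log(n/\varepsilon))$ by deriving the direction from a suitable kernel function. Amini and Peyghami [2] studied the kernel functions (4) below, with a parameter $q\ge1$. For a default step size, fixed $\theta$ and a threshold $1\le\tau=\mathcal O(n)$, their main result is the bound

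$$\mathcal O\Big(q\sqrt n\,(\log n)^{1+1/q}\log\frac n\varepsilon\Big).\tag{1}$$

The shortest earlier route to (1) that we know is the scheme of Bai, El Ghami and Roos [3], whose examples include the case $q=1$. The analysis in [2] has the same form, and the scheme has been carried over to other kernels and problems; see, for example, [1, 7]. Its main work is the estimate of a single step. Exponential convexity of the kernel provides a convex majorant of the proximity function along the step. A bound on the second derivative of this majorant is integrated to give an inequality for the step size. That inequality is solved in the worst case, and the solution is estimated by differentiating an inverse function. Finally, a lemma on convex functions with increasing second derivative converts the step size into a decrease.

In this paper we replace that whole chain by a direct argument (Lemma 5.1). In scaled variables, the new iterate is the geometric mean of two vectors whose arithmetic mean is an ordinary gradient step. Taylor's formula handles the gradient step. The squares of the two means differ by a known total amount, so a lower bound on the slope of the kernel handles the rest. We have not found this argument in the literature on kernel functions.

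Several ingredients are borrowed. Working with the half-sum and half-difference of the scaled directions is standard in the analysis of full Newton steps [5, 10]. Bounding the curvature in terms of the current gradient, and then applying the usual quadratic estimate, is familiar from gradient descent under generalised smoothness; see [11] and especially [8, Lemma 3.3 and Remark 3.4]. Lemmas 3.1 and 4.1 are versions of routine estimates in [2, 4], and the final count uses the square root of the proximity function, as in [2, 9]. Everything needed for the bound is proved below.

Section 2 states the algorithm and Section 3 introduces the kernel functions. Section 4 treats the update of $\mu$ and defines the default step size. The decrease in one step and the bound (1) are proved in Section 5, and Section 6 closes with two remarks.

## 2. PRELIMINARY

Let $\psi$ be a kernel function on $(0,\infty)$; ours is given in Section 3. For a strictly feasible triple $(x,y,s)$ and $\mu>0$, put

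$$v:=\sqrt{\frac{xs}{\mu}},\qquad \Psi(v):=\sum_{i=1}^n\psi(v_i),\qquad \delta:=\frac12\|\nabla\Psi(v)\|.$$

The search direction is defined by

$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad s\Delta x+x\Delta s=-\mu v\,\nabla\Psi(v).\tag{2}$$

This system has a unique solution because $A\,\mathrm{diag}(x/s)A^T$ is positive definite. The scaled directions $d_x:=v\Delta x/x$ and $d_s:=v\Delta s/s$ satisfy $d_x^Td_s=\Delta x^T\Delta s/\mu=0$. Hence

$$d_x+d_s=-\nabla\Psi(v),\qquad \|d_x-d_s\|=\|d_x+d_s\|=2\delta.\tag{3}$$

**Algorithm 1.** The parameters are a threshold $\tau$, an accuracy $\varepsilon$ and an update parameter $\theta$.

> $(x,y,s):=(e,y^0,e)$; $\mu:=1$;
>
> **while** $n\mu\ge\varepsilon$ **do** (outer iteration)
>
> > $\mu:=(1-\theta)\mu$;
> >
> > **while** $\Psi(v)\ge\tau$ **do** (inner iteration)
> >
> > > solve (2) and choose a step size $\alpha$;
> > >
> > > $(x,y,s):=(x,y,s)+\alpha(\Delta x,\Delta y,\Delta s)$.

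Here $v$ is always computed from the current $x$, $s$ and $\mu$. The equality constraints are preserved by (2). Our task is to show that $x$ and $s$ stay positive and to count the inner iterations.

## 3. THE FAMILY OF KERNEL FUNCTIONS

Fix $q\ge1$ and let

$$\psi(t):=\frac{t^2-1}{2}-\int_1^t\exp(\xi^{-q}-1)\,d\xi.\tag{4}$$

Then

$$\psi'(t)=t-\exp(t^{-q}-1),\qquad \psi''(t)=1+q\,t^{-q-1}\exp(t^{-q}-1).\tag{5}$$

These formulas show that $\psi(1)=\psi'(1)=0$, that $\psi'(t)\le t$, and that $\psi'(t)\to-\infty$ as $t\to0$. They also show that $\psi''$ is decreasing and at least $1$. In particular, $\psi\ge0$.

**LEMMA 3.1.** *For every $v>0$ we have $\Psi(v)\le2\delta^2$ and $\|v\|^2\le2n+4\Psi(v)$.*

PROOF: Since $\psi''\ge1$, for all $t,z>0$,

$$\psi(z)\ge\psi(t)+\psi'(t)(z-t)+\tfrac12(z-t)^2\ge\psi(t)-\tfrac12\psi'(t)^2.$$

Taking $z=1$ gives $\psi(t)\le\frac12\psi'(t)^2$. Taking $t=1$ in the first inequality gives $\psi(z)\ge\frac12(z-1)^2$, so $z^2\le2+2(z-1)^2\le2+4\psi(z)$. Now sum over the coordinates of $v$. □

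## 4. GROWTH BEHAVIOUR OF THE PROXIMITY FUNCTION AND THE DEFAULT STEP SIZE

**4.1. GROWTH BEHAVIOUR.** An update of $\mu$ multiplies $v$ by $\beta:=1/\sqrt{1-\theta}$.

**LEMMA 4.1.** *If $0<\theta<1$, then $\Psi(\beta v)\le\big(n+2\Psi(v)\big)/(1-\theta)$.*

PROOF: Integrating $\psi'(t)\le t$ from $v_i$ to $\beta v_i$ and using Lemma 3.1, we get

$$\Psi(\beta v)\le\Psi(v)+\tfrac12(\beta^2-1)\|v\|^2\le\Psi(v)+(\beta^2-1)\big(n+2\Psi(v)\big)\le\beta^2\big(n+2\Psi(v)\big).\qquad\square$$

**4.2. THE DEFAULT STEP SIZE.** For $z\ge0$, let $\rho(z)$ be the unique point of $(0,1]$ at which $\psi'=-2z$. The default step size of [2, 3] is

$$\tilde\alpha:=\frac1L,\qquad\text{where } L:=\psi''(\rho(2\delta)).$$

Put $r:=\rho(\delta)$, so that $\psi'(r)=-2\delta$ and $r\ge\rho(2\delta)$. Since $\psi''\le L$ on $[\rho(2\delta),\infty)$, the mean value theorem gives

$$2\delta=\psi'(r)-\psi'(\rho(2\delta))\le L\big(r-\rho(2\delta)\big)\le Lr.$$

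As $\psi'$ is increasing, it follows that

$$\psi''(t)\le L\quad\text{and}\quad-\psi'(t)\le Lt\qquad\text{for all }t\ge r.\tag{6}$$

## 5. DECREASE OF THE PROXIMITY FUNCTION AND THE COMPLEXITY OF THE ALGORITHM

**5.1. DECREASE IN ONE STEP.** Write $x_+:=x+\alpha\Delta x$, $s_+:=s+\alpha\Delta s$ and, when these are positive, $v_+:=\sqrt{x_+s_+/\mu}$.

**LEMMA 5.1.** *If $0<\alpha\le1/L$, then $x_+,s_+>0$ and $\Psi(v_+)\le\Psi(v)-\alpha\delta^2$.*

PROOF: Let

$$u:=v-\frac\alpha2\nabla\Psi(v),\qquad w:=\frac12(d_x-d_s).$$

By (3), we have $\|w\|=\|\nabla\Psi(v)\|/2=\delta$ and

$$x_+=\frac xv(u+\alpha w),\qquad s_+=\frac sv(u-\alpha w).$$

For each $i$ we have $\psi'(v_i)\ge-2\delta=\psi'(r)$, so $v_i\ge r$. Using $|w_i|\le\delta=-\psi'(r)/2$ and then (6), we find

$$u_i-\alpha|w_i|\ \ge\ v_i-\frac\alpha2\big(\psi'(v_i)-\psi'(r)\big)\ \ge\ v_i-\frac{\alpha L}2(v_i-r)\ \ge\ r.$$

Thus $x_+,s_+>0$. Moreover $v_+^2=(u+\alpha w)(u-\alpha w)=u^2-\alpha^2w^2$, so $r\le(v_+)_i\le u_i$.

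All coordinates of $v$, $u$ and $v_+$ therefore lie in $[r,\infty)$, where (6) holds. Taylor's formula and the first inequality in (6) give

$$\Psi(u)-\Psi(v)\le\nabla\Psi(v)^T(u-v)+\frac L2\|u-v\|^2=-2\alpha\delta^2+\frac L2\alpha^2\delta^2.$$

Integrating the second inequality in (6) from $(v_+)_i$ to $u_i$ and summing gives

$$\Psi(v_+)-\Psi(u)\le\frac L2\big(\|u\|^2-\|v_+\|^2\big)=\frac L2\alpha^2\delta^2.$$

Adding the two estimates, we obtain $\Psi(v_+)-\Psi(v)\le-\alpha\delta^2(2-\alpha L)\le-\alpha\delta^2$. □

**5.2. ITERATION COMPLEXITY.** We can now prove the main result.

**THEOREM 5.2.** *Let $A$ have full row rank and let $(e,y^0,e)$ be feasible. Let $q\ge1$, $\tau\ge1$, $0<\theta<1$ and $0<\varepsilon<n$, and put $M:=(n+2\tau)/(1-\theta)$. Then Algorithm 1, with the kernel function (4) and the step size $\tilde\alpha$, keeps its iterates strictly feasible and stops after at most*

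$$32\,q\sqrt M\,\big(\log(9\sqrt M)\big)^{1+1/q}\left\lceil\frac1\theta\log\frac n\varepsilon\right\rceil\tag{7}$$

*inner iterations. The final duality gap satisfies $x^Ts<(2+4\tau/n)\varepsilon$.*

*In particular, if $\theta$ is fixed and $\tau=\mathcal O(n)$, the bound (1) holds for $n\ge2$ and $\varepsilon\le n/2$, with a constant independent of $q$.*

PROOF: Put $p:=1+1/q\le2$. Before each update of $\mu$ we have $\Psi(v)<\tau$, so after it $\Psi(v)\le M$ by Lemma 4.1. By Lemma 5.1, inner iterations preserve strict feasibility and decrease $\Psi$. Hence every inner iteration starts with $1\le\Psi\le M$, where $\Psi:=\Psi(v)$. Lemma 3.1 then gives $2\delta\ge\sqrt\Psi\ge1$.

Let $t:=\rho(2\delta)$, so that $t\le1\le2\delta$. By (5),

$$\exp(t^{-q}-1)=t+4\delta\le6\delta,\qquad\text{whence}\qquad t^{-q}\le1+\log(6\delta)\le\log(18\delta).$$

Therefore

$$L=\psi''(t)\le1+6q\delta\big(\log(18\delta)\big)^p\le8q\delta\big(\log(18\delta)\big)^p.$$

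The function $z/(\log z)^p$ is increasing for $z\ge9$, because $\log9>2\ge p$. Since $18\delta\ge9\sqrt\Psi\ge9$, Lemma 5.1 shows that $\Psi_+:=\Psi(v_+)$ satisfies

$$\Psi-\Psi_+\ge\frac{\delta^2}{L}\ge\frac{\delta}{8q\big(\log(18\delta)\big)^p}\ge\frac{\sqrt\Psi}{16q\big(\log(9\sqrt\Psi)\big)^p}.$$

Consequently,

$$\sqrt\Psi-\sqrt{\Psi_+}\ge\frac{\Psi-\Psi_+}{2\sqrt\Psi}\ge\frac1{32q\big(\log(9\sqrt M)\big)^p}.$$

As $\sqrt\Psi$ starts at no more than $\sqrt M$ and stays nonnegative, an outer iteration contains at most $32q\sqrt M\big(\log(9\sqrt M)\big)^p$ inner iterations.

After $N\ge1$ outer iterations, $n\mu=n(1-\theta)^N<n\exp(-\theta N)$. So there are at most $\lceil\theta^{-1}\log(n/\varepsilon)\rceil$ outer iterations, which proves (7). At termination, Lemma 3.1 gives

$$x^Ts=\mu\|v\|^2\le\mu(2n+4\tau)<(2+4\tau/n)\varepsilon.$$

Finally, if $\theta$ is fixed and $\tau=\mathcal O(n)$, then $M=\mathcal O(n)$. Since $p\le2$, (7) yields (1) with a constant independent of $q$. □

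## 6. CONCLUSION

We have proved the bound of [2], for the algorithm and step size used there, from Taylor's formula and the identity $v_+^2=u^2-\alpha^2w^2$. The proof gives two further facts.

1. *Other step sizes.* Theorem 5.2 holds for any step that keeps $x,s>0$ and lowers $\Psi$ by at least $\tilde\alpha\delta^2$, such as an exact line search. Also, Lemma 5.1 uses $L$ only through (6). For the kernel (4), formula (5) gives $\psi''(r)=1+qr^{-q-1}(r+2\delta)\ge2\delta/r$, so (6) remains true with $\psi''(r)$ in place of $L$. The theorem therefore holds for every step size between $1/\psi''(\rho(2\delta))$ and $1/\psi''(\rho(\delta))$.

2. *Other kernel functions.* Section 4.2 and Lemma 5.1 require only that $\psi''$ be continuous, positive and nonincreasing, that $\psi'(1)=0$, and that $\psi'(t)\to-\infty$ as $t\to0$. These conditions do not imply exponential convexity, that is, the inequality $\psi'(t)+t\psi''(t)\ge0$ for all $t>0$. For example, $\psi(t)=(t^2-t-\log t)/2$ satisfies them, although $\psi'(t)+t\psi''(t)=2t-\frac12$ is negative for $t<\frac14$. For such kernels, the decrease $\tilde\alpha\delta^2$ at the default step size thus holds without the exponential convexity used in [2, 3].
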